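\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rethm}{Theorem}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\title{On the read threshold of the binary adversarial wiretap channel\\ beyond the Plotkin point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary chooses a $\rho_r$ fraction of the positions of a binary codeword non-adaptively, reads them, and then flips a $\rho_w$ fraction of the codeword. For $1/4<\rho_w<1/2$, we show that the read fraction at which reliable communication at positive rate becomes impossible lies between $\frac25(1-2\rho_w)$ and $1-2\rho_w$. The encoder may use private randomness, and secrecy is not required. Wang's reliability theorem covers read fractions of order $(1-2\rho_w)^2$, and the secrecy capacity is zero above $(1-2\rho_w)^2$.
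\end{abstract}

\section{Introduction}

By the Plotkin bound, a binary code of positive rate cannot withstand an adversary who sees the codeword and flips a fraction $\rho_w>1/4$ of it. An adversary who sees nothing can be withstood for every $\rho_w<1/2$~(\cite{CN,obliv}). The $(\rho_r,\rho_w)$ adversarial wiretap channel~(\cite{WSN,wang}) lies between the two: its adversary reads a $\rho_r$ fraction of the positions before choosing the flips. We ask how much this adversary has to read in order to stop communication.

Write $\theta=1-2\rho_w$. Wang~\cite{wang} obtained her lower bound on the secrecy capacity from a reliability theorem that holds for $\rho_r<1-h(\rho_w)$, where $h$ is the binary entropy function. For small $\theta$ this limit is about $0.72\,\theta^2$. Her upper bound shows that the secrecy capacity is zero for $\rho_r>\theta^2$. In that range, random reads are at least as informative as the receiver's observation under random flips, for any encoding. One might expect reliability also to end at order $\theta^2$, since an adversary who knows the message can try to push the codeword towards another one. In fact it ends at order $\theta$.

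\begin{rethm}[Theorem~\ref{thm:main}]
Let $1/4<\rho_w<1/2$. With non-adaptive reads, private randomness at the encoder and no secrecy requirement, the capacity is positive if $\rho_r\le\frac25\theta$ and zero if $\rho_r>\theta$.
\end{rethm}

The second statement is a short symmetrization argument. The main contribution is the first, which holds even if the adversary is told the message in advance. The code is non-explicit and its rate is very small.

Here is an outline. A message selects a Gaussian matrix $A$, and the sender transmits the signs of $A\xi$ for a private sparse vector $\xi$. The entropy of $\xi$ is slightly more than the adversary can read, so the unread bits remain unpredictable. For small $\theta$ it is also far too large for the receiver to recover $\xi$ from the received word $Y$. However, most of the noise in $A^\top Y/\sqrt n$ comes from unread positions. We show that this part behaves like fresh Gaussian noise of variance about $1-\rho_r$, whatever the adversary does. Noise with a known distribution can be removed from \emph{averages} by deconvolution. The receiver can therefore estimate how well $Y$ would correlate with the output of a virtual decoder that does not suffer this noise. For the correct message, the virtual decoder recovers a constant fraction of $\xi$, and the correlation is of order $\theta$. For a wrong message only the read positions contribute, and the correlation is at most about $\rho_r$.

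\subsubsection*{Organization}

Section~\ref{sec:prelim} gives the model, the results and earlier work. Section~\ref{sec:ub} proves the upper bound on the read threshold. Section~\ref{sec:lb} constructs the code and proves the lower bound. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and notation}

\begin{notation}
Bits are written as $\pm1$, and $\odot$ is the coordinatewise product. For a matrix $A$, its $i$th row is $A_i$, and $A_J$ consists of the rows in $J$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letters $G,G'$ denote independent standard Gaussian variables or vectors. Throughout, $\theta=1-2\rho_w$.
\end{notation}

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts (see~\cite{Ver}). A $1$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A $k\times l$ standard Gaussian matrix has norm greater than $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. The signs of two standard Gaussians with correlation $q$ have correlation $\frac2\pi\arcsin q$.

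A \emph{code} consists of a randomized encoder $[M]\to\{\pm1\}^n$ and a decoder $\{\pm1\}^n\to[M]$. Its rate is $(\log_2M)/n$. The encoder and decoder share no randomness.

\begin{defn}
In the \textbf{$(\rho_r,\rho_w)$ adversarial wiretap channel (AWTC)}, an adversary who knows the code chooses $S\subseteq[n]$ with $|S|\le\rho_rn$. It then sees the restriction $X_S$ of the codeword and chooses $w\in\{\pm1\}^n$ with $\sum_iw_i\ge\theta n$. Both choices may be randomized. The receiver gets $Y=w\odot X$.

The \textbf{capacity} $C(\rho_r,\rho_w)$ is the supremum of the rates of code families whose error probability, for a uniform message and the worst adversary, tends to $0$.
\end{defn}

This is the channel of~\cite{wang} without the secrecy requirement. In particular, all of $S$ is chosen before any bit is seen.

\begin{thm}\label{thm:main}
Let $0<\rho_w<1/2$.
\begin{enumerate}
\item[(a)] If $\rho_r\le\frac25\theta$, then $C(\rho_r,\rho_w)>0$. This holds even for maximal error probability and an adversary who knows the message.
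\item[(b)] If $\rho_w>1/4$ and $\rho_r>\theta$, then $C(\rho_r,\rho_w)=0$.
\end{enumerate}
\end{thm}

Since $1-h$ is convex and $1-h(1/4)<1/5$, the bound $\frac25\theta$ exceeds $1-h(\rho_w)$ for all $\rho_w\in[1/4,1/2)$. It exceeds $\theta^2$ for $\rho_w>0.3$, by a factor that tends to infinity as $\rho_w\to1/2$. Some values of the four limits on $\rho_r$ follow.

\begin{center}
\begin{tabular}{c|cccc}
$\rho_w$ & reliable below~\cite{wang} & no secrecy above~\cite{wang} & Theorem~\ref{thm:main}(a) & Theorem~\ref{thm:main}(b)\\ \hline
$0.35$ & $0.066$ & $0.09$ & $0.12$ & $0.3$\\
$0.45$ & $0.0072$ & $0.01$ & $0.04$ & $0.1$\\
$0.49$ & $0.00029$ & $0.0004$ & $0.008$ & $0.02$
\end{tabular}
\end{center}

The same arguments apply to a \emph{myopic} adversary, who sees $X$ through a discrete memoryless channel $W$ instead of reading positions. Let $d(W)$ be the total variation distance between the two output distributions of $W$.

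\begin{cor}\label{cor:myopic}
Against a myopic adversary who flips at most a fraction $\rho_w<1/2$ of the bits, the capacity is positive if $d(W)<\frac25\theta$ and zero if $d(W)>2\theta$.
\end{cor}

\subsection{Previous work}

\noindent\textbf{The binary AWTC.} The closest result is the reliability theorem of Wang.

\begin{rethm}[{\cite[Section~4.2]{wang}}]
If $\rho_r<1-h(\rho_w)$, then random codes achieve vanishing average error over the $(\rho_r,\rho_w)$ AWTC at rates arbitrarily close to $1-h(\rho_w)$.
\end{rethm}

Her secrecy rate $1-h(\rho_w)-\rho_r$ was extended to combined erasures and flips in~\cite{myopic}, and was attained with pseudolinear codes in~\cite{pseudo}. For flips, these rates are positive in the same range $\rho_r<1-h(\rho_w)$.

\medskip
\noindent\textbf{Myopic adversaries.} Dey, Jaggi and Langberg~\cite{myopic} treat ``sufficiently myopic'' adversaries, who learn less than the receiver does. For a binary symmetric view outside this regime, they show that deterministic codes do no better than against an adversary who sees everything, and they ask whether stochastic codes can do better. Budkuley et al.~\cite{sym} give a symmetrizability condition that implies zero capacity, and prove that it is necessary in the sufficiently myopic regime. Yadav et al.~\cite{yadav} study positivity outside that regime. A reading adversary cannot be sufficiently myopic when $\rho_r>\theta^2$, and we know of no earlier code that tolerates more than $O(\theta^2)n$ reads.

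\medskip
\noindent\textbf{Borrowed tools.} Our encoder is a sparse superposition code~(\cite{JB}) followed by a sign. The decoder uses a deconvolution kernel from statistics~(\cite{SC}). Lemma~\ref{lem:typical} uses Gaussian conditioning in the manner of~\cite{Bol,BM}, and the samples drawn there play a role similar to the oracle-given set of~\cite{myopic}. The upper bound is an instance of symmetrization~(\cite{CN,sym}).

\section{Threshold upper bound}\label{sec:ub}

The adversary encodes a uniform message $m'$ of its own as $X'$, and tries to make the output symmetric in $X$ and $X'$.

\begin{lemma}\label{lem:sym}
Let $\alpha>\theta$. Suppose that the adversary, ignoring its flip budget, can make the $Y_i$ conditionally independent given both messages and both codewords, with means $\alpha(X_i+X_i')$. Suppose that in doing so it exceeds its read budget with probability $o(1)$. Then the capacity is zero.
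\end{lemma}

\begin{proof}
Choose $\beta>0$ with $\alpha(1-\beta)>\theta$. The overlap $q=\ip{X}{X'}/n$ is at most $1$, and $\E q=\|\E X\|^2/n\ge0$. Thus $\Pr[q\ge-\beta]\ge\beta/(1+\beta)$. Let $E$ be the event that $q\ge-\beta$ and the true message $m$ differs from $m'$.

The event $E$ and the joint distribution are invariant under exchanging $(m,X)$ with $(m',X')$. Hence the decoder errs with probability at least $1/2$ given $E$. On $E$, the conditional mean of $\sum_iw_i=\ip XY$ is at least $\alpha(1-\beta)n$. By Hoeffding's inequality, the flip budget is then exceeded with probability $o(1)$. An adversary who abandons the attack whenever it would exceed a budget therefore causes error at least
\[
\frac12\Bigl(\frac\beta{1+\beta}-\frac1M\Bigr)-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\theta<\alpha<\min(\rho_r,1/2)$ and treat the positions independently. With probability $\alpha$, read position $i$ and set it to $X_i'$. With probability $\alpha$, leave it unchanged. Otherwise flip it with probability $1/2$. Now apply Lemma~\ref{lem:sym}.
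\end{proof}

\section{Threshold lower bound}\label{sec:lb}

Put $\rho=\frac25\theta$. We may assume that the adversary is deterministic and that $|S|=\lfloor\rho n\rfloor$.

\medskip
\noindent\textbf{Parameters.} For an odd function $f$ and $v\in[0,1]$, let
\[
\kappa_f(v)=\E\bigl[\sgn(\sqrt v\,G+\sqrt{1-v}\,G')\,f(\sqrt v\,G)\bigr].
\]
For the identity function, $\kappa_{\id}(v)=v\sqrt{2/\pi}$. Also $\kappa_{\sgn}(v)=\frac2\pi\arcsin\sqrt v$, which exceeds $0.429$ for $v\ge0.39$. We make the following choices in order, and then let $n\to\infty$.
\begin{enumerate}
\item Let $T=\lceil10^6/\rho\rceil$. Partition $[n]$ into $T$ \emph{folds} whose sizes differ by at most one.
\item Fix a finite sum $\varphi(x)=\sum_k\beta_k\sin(\omega_kx)$ with $|\varphi|\le1$ and $\kappa_\varphi\ge0.42$ on $[0.39,1]$. A high-order Fej\'er mean of an odd square wave with a long period has these properties, by dominated convergence.
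\item Let $\delta>0$ be sufficiently small.
\item Let $B$ be a sufficiently large integer. Put $L=\lceil0.7\rho n/\ln B\rceil$, $N=LB$ and $\Lambda=\sqrt{n/L}$.
\item Let $\gamma>0$ be sufficiently small, and put $M=\lfloor e^{\gamma n}/n^2\rfloor$.
\end{enumerate}

\noindent\textbf{Encoder.} Divide $[N]$ into $L$ \emph{sections} of size $B$. A \emph{partial seed} is a vector $b\in\{0,L^{-1/2}\}^N$ with at most one nonzero entry in each section. Thus $\|b\|^2$ is the fraction of sections that it occupies. A \emph{seed} is a partial seed of norm $1$. We write $b\preceq\xi$ if $b$ is a partial seed with $\supp b\subseteq\supp\xi$.

Each message is assigned $n^2$ standard Gaussian $n\times N$ matrices, all independent. These \emph{code matrices} are public. To send a message, choose one of its matrices $A$ and a seed $\xi$ uniformly at random, and transmit
\[
X=\sgn(A\xi).
\]

\noindent\textbf{Decoder.} Let $Z$ have a density $p$ whose Fourier transform $\hat p$ is smooth and compactly supported, with $\Pr[|Z|>1]\le B^{-2}$. To obtain such a $p$, normalize and rescale the squared modulus of the Fourier transform of a smooth bump. Put $\sigma_0^2=1-\rho-2/T$. Let $\tilde p$ be the Schwartz function with Fourier transform $\hat p(\omega)e^{\sigma_0^2\omega^2/2}$, and define
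\[
g(u)=\int_{1.98\rho\Lambda-u}^\infty\tilde p(s)\,ds.
\]
The function $g$ is bounded and Lipschitz, with constants independent of $n$. Its values need not lie in $[0,1]$. However, $\tilde p$ convolved with the law of $\sigma_0G$ is $p$. So for all $c\in\R$ and $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:fire}
\E\,g(c+\sigma G)=\Pr\Bigl[c+Z+\sqrt{\sigma^2-\sigma_0^2}\,G\ge1.98\rho\Lambda\Bigr]\in[0,1].
\end{equation}

For $u\in\R^N$, define $\Psi(u)\in\R^N$ and $V(u)\in\R$ by
\[
\Psi(u)_j=L^{-1/2}g(u_j)\prod_{j'}\bigl(1-g(u_{j'})\bigr),\qquad
V(u)=\|\Psi(u)\|^2-L^{-1/2}\sum_j\Psi(u)_j,
\]
where the product is over the other indices in the section of $j$. For a fold $I$, a matrix $A$ and a word $y$, let
\begin{align*}
F_I(A,y,u)&=\frac1n\sum_{i\in I}y_i\sum_k\beta_k\,e^{\omega_k^2V(u)/2}\sin\bigl(\omega_k\ip{A_i}{\Psi(u)}\bigr),\\
\mathrm{score}(A,y)&=\sum_{\text{folds }I}\Bigl|F_I\bigl(A,\,y,\,n^{-1/2}A_{I^c}^\top y_{I^c}\bigr)\Bigr|.
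\end{align*}

Index the columns by $(s,j)\in[L]\times[B]$. Call $A_I$ \emph{regular} if $\|A_I\|\le3\sqrt N$, its entries are at most $\ln n$ in absolute value, and for all $j,j'\in[B]$ the matrix
\[
\Gamma^{jj'}=\bigl(A_{i,(s,j)}A_{i,(s,j')}-\mathbf 1_{j=j'}\bigr)_{i\in I,\ s\in[L]}
\]
has norm at most $n^{0.9}$. Call $A$ regular if every $A_I$ is. A Gaussian matrix is regular with probability $1-o(1)$. For the last condition, note that $\Gamma=\Gamma^{jj'}$ has independent centered entries, so $\E\|\Gamma\|^4\le\E\tr(\Gamma\Gamma^\top)^2=O(n^3)$.

The decoder looks for a regular code matrix with score greater than $1.02\rho$. If there is exactly one, it outputs the message of that matrix. Otherwise its output is arbitrary.

\subsection{The virtual decoder}

The following procedure is used only in the analysis.

\begin{defn}
Let $c\in\R^N$ and $\sigma\in[\sigma_0,1]$. Let each column $j$ \textbf{fire} independently with probability $\E\,g(c_j+\sigma G)$. Let $\hat\xi$ be the partial seed consisting of the columns that are the only ones to fire in their sections. Define
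\[
\hat x_i(A,c,\sigma)=\E\,\varphi(\ip{A_i}{\hat\xi})\in[-1,1].
\]
\end{defn}

The next lemma says that $F_I$ estimates the correlation of $y$ with $\hat x$ from a noisy copy of $c$. Its implied constants may depend on $B$.

\begin{lemma}\label{lem:virtual}
Uniformly over regular $A_I$, $y\in\{\pm1\}^n$, $c\in\R^N$ and $\sigma\in[\sigma_0,1]$, the function $u\mapsto F_I(A,y,u)$ is $O(n^{-1/2})$-Lipschitz, and
\[
\E\,F_I(A,y,c+\sigma G)=\frac1n\sum_{i\in I}y_i\,\hat x_i(A,c,\sigma)+o(1).
\]
\end{lemma}

\begin{proof}
Both $\Psi$ and $V$ are $O(n^{-1/2})$-Lipschitz, and $V$ is bounded. For any vector $r$ we have $\frac1n\|A_Ir\|_1\le n^{-1/2}\|A_I\|\,\|r\|=O(\|r\|)$. These facts give the Lipschitz bound.

Let $D$ be either $\Psi=\Psi(c+\sigma G)$ or $\hat\xi$, and let $\Sigma_D$ be its covariance matrix. By construction the two vectors have the same mean $\bar\xi$. Each has independent sections, so $\ip{A_i}D$ is a sum of $L$ independent terms of size $O(L^{-1/2}\ln n)$. Expanding their characteristic functions to second order gives
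\[
\E\sin(\omega_k\ip{A_i}D)=e^{-\omega_k^2\ip{A_i}{\Sigma_DA_i}/2}\sin(\omega_k\ip{A_i}{\bar\xi})+O(L^{-1/2}\ln^3n).
\]
The vector $(\ip{A_i}{\Sigma_DA_i}-\tr\Sigma_D)_{i\in I}$ has the form $\sum_{j,j'}\Gamma^{jj'}r^{jj'}$, where $r^{jj'}\in\R^L$ has entries $O(1/L)$. Its Euclidean norm is $O(n^{0.4})$, so its $\ell_1$ norm is $o(n)$. We may therefore replace $\ip{A_i}{\Sigma_DA_i}$ by $\tr\Sigma_D$, with average error $o(1)$.

Since $\hat\xi$ is a partial seed, $\|\hat\xi\|^2=L^{-1/2}\sum_j\hat\xi_j$. Hence
\[
\E\,V(c+\sigma G)=\E\|\Psi\|^2-\E\|\hat\xi\|^2=\tr\Sigma_\Psi-\tr\Sigma_{\hat\xi}.
\]
Also $V(c+\sigma G)$ is bounded and has variance $O(1/L)$, so it may be replaced by its mean. The factor $e^{\omega_k^2V/2}$ in $F_I$ then turns the expression for $D=\Psi$ into the expression for $D=\hat\xi$.
\end{proof}

\subsection{Unpredictability}

Given $A$, $S$ and $x\in\{\pm1\}^S$, let $\pi$ be the uniform distribution on the seeds with $\sgn(A_S\xi)=x$. If there are none, let it be uniform on all seeds. This is the adversary's posterior, and it depends on $A$ only through $A_S$.

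To each seed $\xi$, with $X=\sgn(A\xi)$, we attach four sets of vectors $\mathcal H(\xi)$:
\[
\{\sqrt n\,\xi\},\qquad\{X_{S^c}\},\qquad
\Bigl\{\bigl(X_if(\ip{A_i}b)-\kappa_f(\|b\|^2)\bigr)_{i\in[n]}:b\preceq\xi\Bigr\}\quad\text{for }f\in\{\id,\varphi\}.
\]

\begin{lemma}\label{lem:good}
There is $\lambda>0$, independent of $\gamma$, with the following property. Fix $S$, and let $x=\sgn(A_S\xi_0)$ for a Gaussian matrix $A$ and a uniform seed $\xi_0$. With probability $1-o(1)$, uniformly in $S$, the matrix $A$ is regular and the following hold.
\begin{enumerate}
\item[(G1)] Every partial seed $b$, with $v=\|b\|^2$, satisfies
\[
\|Ab\|\le4\sqrt{nv}\qquad\text{and}\qquad\|A_Sb\|_1\le\rho n\sqrt{1.4\,v(1+v)}.
\]
\item[(G2)] For each of the four choices of $\mathcal H$ and every vector $r$ with $\|r\|\le\sqrt n$,
\[
\Pr_{\xi\sim\pi}\Bigl[\max_{\zeta\in\mathcal H(\xi)}|\ip r\zeta|>\delta n\Bigr]\le e^{-\lambda n}.
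\]
\end{enumerate}
\end{lemma}

We call such a triple $(A,S,x)$ \emph{good}.

\begin{proof}
We use that $0.7-\ln2>0.006$, and that $L/n$ is as small as we wish for large $B$.

\smallskip
\textbf{Proof of (G1).} For fixed $b$, the first bound fails with probability at most $e^{-9n/2}$, and there are $(B+1)^L\le e^n$ partial seeds. For the second bound, $\|A_Sb\|_1$ is a maximum of $2^{|S|}$ centered Gaussians of variance $v|S|$. For each $v>0$ there are $\binom L{vL}B^{vL}\le\binom L{vL}Be^{0.7\rho vn}$ choices of $b$. The failure probability is thus at most
\[
\sum_v\binom L{vL}Be^{0.7\rho vn}\,2^{\rho n}e^{-0.7\rho(1+v)n}\le B\,2^Le^{-0.006\rho n}=o(1).
\]

\textbf{Reduction of (G2) to pairs.} Fix $\mathcal H$. Let $\mathcal E$ be the set of pairs $(\xi,\xi')$ such that $\ip\zeta{\zeta'}>\delta^2n/2$ for some $\zeta\in\mathcal H(\xi)$ and $\zeta'\in\mathcal H(\xi')$. Under (G1), all these vectors have norm at most $5\sqrt n$.

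Given $r$, let $\mathcal D$ be the set of seeds having some $\zeta(\xi)\in\mathcal H(\xi)$ with $\ip r{\zeta(\xi)}>\delta n$. If $\pi(\mathcal D)>0$, the mean of $\zeta(\xi)$ under $\pi(\cdot\mid\mathcal D)$ has squared norm at least $\delta^2n$. This squared norm is the expected inner product of two independent samples. Such a pair therefore lies in $\mathcal E$ with probability at least $\delta^2/50$. Applying this to $r$ and $-r$ bounds the probability in (G2) by $(16/\delta)\sqrt{\pi^{\otimes2}(\mathcal E)}$, for all $r$ at once.

Now let $\xi,\xi'$ be independent uniform seeds, with codewords $X,X'$. For fixed $A$, Cauchy--Schwarz gives
\[
\E_x\sqrt{\pi^{\otimes2}(\mathcal E)}=\sum_x\sqrt{\Pr[\mathcal E,\ X_S=X_S'=x]}\le\sqrt{2^{|S|}\Pr[\mathcal E,\ X_S=X_S']}.
\]
By the inequalities of Jensen and Markov, it suffices to prove that
\begin{equation}\label{eq:pairs}
2^{|S|}\Pr_{A,\xi,\xi'}[\mathcal E,\ X_S=X_S']\le e^{-\Omega(n)}.
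\end{equation}

\textbf{Pairs with small overlap.} Fix $\xi,\xi'$, and let $q=\ip\xi{\xi'}$. We claim that there are $q_0,c_0>0$, independent of $B$, such that
\begin{equation}\label{eq:small}
\Pr_A[\mathcal E\mid X_S=X_S']\le4^Le^{-c_0n}\qquad\text{whenever }q\le q_0.
\end{equation}
For the first choice of $\mathcal H$, it is enough that $q_0\le\delta^2/2$. For the others, fix one of the at most $4^L$ choices of $(\zeta,\zeta')$. The conditioning leaves the rows independent and restricts each to an event of probability at least $1/2$. So the products $\zeta_i\zeta_i'$ are independent and subexponential with an absolute constant. By Bernstein's inequality, it suffices to show that their conditional means are at most $\delta^2/4$.

For the second choice, these means are $\frac2\pi\arcsin q\le q$. For the last two choices, they are $\E\zeta_i\zeta_i'$ when $i\notin S$, and
\[
\frac{\E\zeta_i\zeta_i'+\E\zeta_iX_i\zeta_i'X_i'}{1+\E X_iX_i'}\qquad\text{when }i\in S.
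\]
The denominator is at least $1$. We have $\E\zeta_i=0$ by the definition of $\kappa_f$, and $\E\zeta_iX_i=0$ because $f$ is odd. Recompute $(X_i',\zeta_i')$ after resampling the entries of $A_i$ on $\supp\xi\cap\supp\xi'$. The new pair is independent of $(X_i,\zeta_i)$, so with it both terms of the numerator vanish. Resampling changes the arguments of $\sgn$ and $f$ by Gaussians of variance at most $2q$. The argument of $\sgn$ has variance $1$, and $f$ is Lipschitz. Thus the change in $(X_i',\zeta_i')$ tends to $0$ in fourth moment as $q\to0$, uniformly in all other choices. H\"older's inequality now proves~\eqref{eq:small}.

\smallskip
\textbf{Summing over overlaps.} We have $1+\frac2\pi\arcsin q\le2^q$ on $[0,1]$. Indeed, the power series of $\arcsin$ bounds the left side by $1+\frac2\pi q+(1-\frac2\pi)q^3$. The difference between $2^q$ and this cubic vanishes at $0$ and $1$, and its derivative is concave on $[0,1]$ and positive at $0$.

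It follows that $2^{|S|}\Pr_A[X_S=X_S']\le2^{q\rho n}$. The overlap equals $q$ with probability at most $\binom L{qL}B^{-qL}\le\binom L{qL}e^{-0.7q\rho n}$. The left side of~\eqref{eq:pairs} is therefore at most
\[
2^L\bigl(e^{-0.006\rho q_0n}+4^Le^{-c_0n}\bigr),
\]
which is exponentially small for large $B$.
\end{proof}

\subsection{Reliability}

A \emph{scenario} $(A,S,x,w)$ specifies the sender's code matrix, the read set, the bits read, and a flip pattern with $\sum_iw_i\ge\theta n$. There are at most $e^{\gamma n}6^n\le e^{3n}$ scenarios. In a given scenario, draw $K=\lceil\sqrt n\rceil$ independent \emph{samples} $\xi^1,\dots,\xi^K$ from $\pi$, and let $Y^a=w\odot\sgn(A\xi^a)$. Each $Y^a$ has the conditional law of the received word. We will show that almost all of them are decoded correctly.

\subsubsection{The noise from unread positions}

Let $Q$ be the orthogonal projection onto the span of the samples. Fix a fold $I$ and let $R=[n]\setminus(S\cup I)$. Write
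\[
Y_R^a=z^a+\eta^a,\qquad\sigma_a=\|\eta^a\|/\sqrt n,
\]
where $z^a$ is the projection of $Y_R^a$ onto the span of $Y_R^1,\dots,Y_R^{a-1}$. The vectors $\eta^a$ are mutually orthogonal.

For a code matrix $A'$, put $Q'=Q$ if $A'=A$, and $Q'=0$ otherwise. The decoder's statistic splits as $n^{-1/2}(A'_{I^c})^\top Y^a_{I^c}=c^a(A')+\nu^a(A')$, where
\begin{align}
c^a(A')&=n^{-1/2}\bigl((A'_{S\setminus I})^\top Y^a_{S\setminus I}+(A'_R)^\top z^a+Q'(A'_R)^\top\eta^a\bigr),\label{eq:center}\\
\nu^a(A')&=n^{-1/2}(\mathrm{Id}-Q')(A'_R)^\top\eta^a.\notag
\end{align}
When $\sigma_a\ge\sigma_0$, abbreviate $\hat x_i^a(A')=\hat x_i(A',c^a(A'),\sigma_a)$.

\begin{defn}
Sample $a$ is \textbf{typical} for $I$ if the following hold.
\begin{enumerate}
\item[(T1)] The restriction of $\nu^a(A)$ to $\supp\xi^a$ has norm at most $2\sqrt L$.
\item[(T2)] If $\sigma_a\ge\sigma_0$, then for every code matrix $A'$ with $A'_I$ regular,
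\[
\Bigl|F_I\bigl(A',Y^a,c^a(A')+\nu^a(A')\bigr)-\frac1n\sum_{i\in I}Y_i^a\,\hat x_i^a(A')\Bigr|\le\delta.
\]
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, the code has the following property. In every scenario, with probability at least $1-e^{-n}$ over the samples, $\|A_{S^c}Q\|\le5\sqrt n$ and each fold has at most $K_0=\lceil7/\gamma\rceil$ atypical samples.
\end{lemma}

\begin{proof}
Fix the index of $A$, together with $S,x,w$ and $I$. Treat both the code and the samples as random. Let $\mathcal F_0$ be generated by the samples, the rows outside $R$ of all code matrices, and $A_RQ$. It determines all the $Y^a$, $z^a$ and $\eta^a$. The samples are independent of the rows in $R$, because $\pi$ depends only on $A_S$. So, given $\mathcal F_0$, the matrices $A'_R(\mathrm{Id}-Q')$ are distributed as independent standard Gaussian matrices multiplied by $\mathrm{Id}-Q'$.

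Let $\mathcal F_a$ be generated by $\mathcal F_0$ and all the $\nu^{a'}(A')$ with $a'\le a$. Since $z^a$ lies in the span of $\eta^1,\dots,\eta^{a-1}$, the vector $c^a(A')$ is $\mathcal F_{a-1}$-measurable. Since the $\eta^a$ are orthogonal, the law of $\nu^a(A')$ given $\mathcal F_{a-1}$ is that of $\sigma_a(\mathrm{Id}-Q')G$.

Condition on $\mathcal F_{a-1}$. By Gaussian concentration, (T1) fails with probability at most $e^{-L/2}$. For (T2), note that $\E\|Q'G\|\le\sqrt K$. Replacing $(\mathrm{Id}-Q')G$ by $G$ therefore changes the mean of $F_I$ by $O(\sqrt{K/n})=o(1)$. By Lemma~\ref{lem:virtual} and Gaussian concentration, (T2) fails for a given $A'$ with probability at most $2e^{-\gamma_1n}$, where $\gamma_1>0$ does not depend on $\gamma$. For small $\gamma$, the conditional probability that sample $a$ is atypical is thus at most
\[
e^{-L/2}+2e^{(\gamma-\gamma_1)n}\le e^{-\gamma n}.
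\]

Typicality of sample $a$ is $\mathcal F_a$-measurable. Hence some $K_0$ samples are all atypical with probability at most $2^Ke^{-7n}$. Also, $Q$ has rank at most $K$ and is independent of $A_{S^c}$, so $\|A_{S^c}Q\|>5\sqrt n$ with probability at most $e^{-7n}$. The total failure probability over all folds is at most $e^{-6n}$. Markov's inequality and a union bound over the scenarios complete the proof.
\end{proof}

From now on the code is fixed. For a sample $a$ and a fold $I$, let $Q_0$ be the projection onto the span of the other samples, and let
\[
H=\operatorname{span}\{Y_R^{a'},\ A_R\xi^{a'}:a'\ne a\}.
\]

\begin{lemma}\label{lem:unpred}
Suppose that $(A,S,x)$ is good. With probability $1-o(1)$, uniformly in the scenario and in $a$, the following hold for every fold $I$.
\begin{enumerate}
\item[(U1)] The projection of $Y_R^a$ onto $H$ has norm at most $2\delta\sqrt n$, and $\|Q_0\xi^a\|\le2\delta$. Moreover, $0\le\sigma_a^2-\sigma_0^2\le3/T$.
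\item[(U2)] For every code matrix $A'\ne A$, we have $\bigl|\sum_{i\in I\setminus S}Y_i^a\,\hat x_i^a(A')\bigr|\le\delta n$.
\item[(U3)] For all $f\in\{\id,\varphi\}$, $J\in\{I,I^c\}$ and $b\preceq\xi^a$,
\[
\Bigl|\sum_{i\in J}Y_i^af(\ip{A_i}b)-\kappa_f(\|b\|^2)\sum_{i\in J}w_i\Bigr|\le\delta n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the other samples. The two subspaces in (U1) are now fixed and have dimension at most $2K$. Their unit spheres have $\frac12$-nets of size at most $5^{2K}=e^{o(n)}$. Apply (G2) to the points of these nets, scaled by $\sqrt n$ and, in the case of $H$, multiplied coordinatewise by $w$. This gives both projection bounds. In particular $\|z^a\|\le2\delta\sqrt n$. The bounds on $\sigma_a^2=(|R|-\|z^a\|^2)/n$ follow, since $4\delta^2<1/T$.

For (U2), note that $Y_S^a=w_S\odot x$ is fixed. Both $z^a$ and $\sigma_a$ are determined by the integers $\ip{Y_R^a}{Y_R^{a'}}$ with $a'<a$. So is $c^a(A')$, because $Q'=0$. The vectors $\hat x^a(A')$ therefore belong to a fixed subset of $[-1,1]^n$ of size at most $e^{\gamma n}(2n+1)^K$. Since we may take $\gamma<\lambda$, a union bound using (G2) gives (U2).

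Finally, (U3) is (G2) with $r=w\odot\mathbf 1_J$.
\end{proof}

\subsubsection{The scores}

In the next two lemmas we assume that $(A,S,x)$ is good and $\|A_{S^c}Q\|\le5\sqrt n$. We also assume that sample $a$ is typical and satisfies (U1)--(U3) for every fold. We omit the superscript $a$.

\begin{lemma}\label{lem:wrong}
Every regular code matrix $A'\ne A$ has $\mathrm{score}(A',Y)<1.02\rho$.
\end{lemma}

\begin{proof}
By (T2), (U2) and $|\hat x_i|\le1$, fold $I$ contributes at most $|I\cap S|/n+2\delta$. The sum is at most $\rho+2T\delta$.
\end{proof}

\begin{lemma}\label{lem:right}
The sender's matrix has $\mathrm{score}(A,Y)>1.02\rho$.
\end{lemma}

\begin{proof}
Fix a fold $I$, and write $c=c(A)$ and $\nu=\nu(A)$. Call the columns in $\supp\xi$ \emph{active}. A section is \emph{weak} if its active column has $c_j<1.99\rho\Lambda$. It is \emph{contested} if some inactive column in it has $c_j>1.97\rho\Lambda$. We will bound the number of each using the identity
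\begin{equation}\label{eq:level}
\frac{\ip bc}{\sqrt n}=\frac1L\sum_{j\in\supp b}\frac{c_j}\Lambda,
\end{equation}
valid for every partial seed $b$.

\smallskip
\textbf{Weak sections.} Let $b\preceq\xi$ occupy exactly the weak sections, and put $v=\|b\|^2$. By (T1), $|\ip b\nu|/\sqrt n\le2/\Lambda\le\delta$. By~\eqref{eq:level} and (U3),
\[
1.99\rho v\ge\frac1n\sum_{i\notin I}Y_i\ip{A_i}b-\delta\ge\sqrt{2/\pi}\,v\,(\theta-2/T)-2\delta\ge1.994\rho v-2\delta.
\]
Here we used $\theta=2.5\rho$. So the fraction of weak sections is at most $500\delta/\rho$.

\smallskip
\textbf{Contested sections.} Now let $b$ contain one inactive column with $c_j>1.97\rho\Lambda$ from each contested section, and again put $v=\|b\|^2$. By~\eqref{eq:center} and~\eqref{eq:level},
\[
1.97\rho vn\le\ip{A_{S\setminus I}b}{Y_{S\setminus I}}+\ip{A_Rb}z+\ip{A_RQ_0b}\eta+\ip{A_R(Q-Q_0)b}\eta.
\]
By (G1), the first term is at most $\rho n\sqrt{1.4v(1+v)}$. By (G1) and (U1), the second is at most $8\delta n$.

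For the third term, $A_RQ_0b$ lies in $H$ and has norm at most $5\sqrt n$. The vector $\eta$ is obtained from $Y_R$ by removing its projection onto a subspace of $H$. So the projection of $\eta$ onto $H$ has norm at most $2\delta\sqrt n$, and the third term is at most $10\delta n$.

For the fourth term, $Q-Q_0$ projects onto the line through $\xi-Q_0\xi$. Since $\ip b\xi=0$,
\[
\|(Q-Q_0)b\|=\frac{|\ip b{Q_0\xi}|}{\|\xi-Q_0\xi\|}\le3\delta.
\]
The fourth term is therefore at most $15\delta n$. Altogether,
\[
1.97v\le\sqrt{1.4v(1+v)}+33\delta/\rho.
\]
If $v\ge0.6$, the square root is at most $1.94v$, which is a contradiction for small $\delta$. So the fraction of contested sections is less than $0.6$.

\smallskip
\textbf{The output of the virtual decoder.} For large $B$ and $n$ we have $0.005\rho\Lambda\ge1$ and $\Lambda^2\ge(\ln B)/\rho$. By~\eqref{eq:fire} and (U1), a column with $c_j\le1.97\rho\Lambda$ fires with probability at most
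\[
B^{-2}+\exp\bigl(-T(0.005\rho\Lambda)^2/6\bigr)\le2B^{-2}.
\]
Likewise, a column with $c_j\ge1.99\rho\Lambda$ fails to fire with probability at most $2B^{-2}$.

Write $\hat\xi=\hat\xi_0+\hat\xi_1$, where $\hat\xi_0\preceq\xi$ and $\hat\xi_1$ consists of inactive columns. A section contributes to $\hat\xi_1$ only if its active column does not fire. Thus
\[
\E\|\hat\xi_1\|^2\le500\delta/\rho+2B^{-2}\le501\delta/\rho.
\]
At least $0.395L$ sections are neither weak nor contested. Each of them independently contributes to $\hat\xi_0$ with probability at least $1-2/B$. Hence $\|\hat\xi_0\|^2\ge0.39$ with probability $1-o(1)$, and
\[
\bar\kappa_I:=\E\,\kappa_\varphi(\|\hat\xi_0\|^2)\ge0.42-o(1).
\]

By (G1), $\frac1n\|A\hat\xi_1\|_1\le4\|\hat\xi_1\|$. Since $\varphi$ is Lipschitz, replacing $\hat\xi$ by $\hat\xi_0$ changes $\frac1n\sum_{i\in I}Y_i\hat x_i$ by $O(\sqrt\delta)$. This constant depends only on $\rho$ and $\varphi$. Now (T2), and (U3) with $b=\hat\xi_0$, give
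\[
F_I(A,Y,c+\nu)=\bar\kappa_I\cdot\frac1n\sum_{i\in I}w_i+O(\sqrt\delta).
\]
Take absolute values and sum over the folds. The score is at least $0.42\theta-O(T\sqrt\delta)-o(1)$. Since $0.42\theta=1.05\rho$, the lemma follows for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\epsilon(A,S)$ be the probability, over a uniform seed, that $(A,S,X_S)$ is not good. By Lemma~\ref{lem:good}, its mean over $A$ is $o(1)$. Fix a message and a set $S$. By Hoeffding's inequality, the average of $\epsilon(A,S)$ over the $n^2$ matrices of that message exceeds this mean by $n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. Take a union bound over the at most $M2^n$ choices. We can thus fix a code for which all these averages are uniformly $o(1)$ and the property in Lemma~\ref{lem:typical} holds.

Fix a message and an adversary. The set $S$ does not depend on the sender's private choice of $A$ and $\xi$, so $(A,S,X_S)$ is good with probability $1-o(1)$. Condition on a good triple. This determines $w$, and the seed has law $\pi$.

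The conditional error probability equals the expected fraction of $Y^1,\dots,Y^K$ that are decoded incorrectly. By Lemmas~\ref{lem:typical}--\ref{lem:right}, it is at most
\[
e^{-n}+TK_0/K+o(1)=o(1),
\]
uniformly in the message and the adversary. The rate tends to $\gamma/\ln2>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:myopic}]
Let $d=d(W)$. The two output distributions can be written as $(1-d)P_0+dP_+$ and $(1-d)P_0+dP_-$. So $W$ can be simulated by reading each position independently with probability $d$. If $d<\frac25\theta$, this takes at most $\frac25\theta n$ reads with probability $1-o(1)$, and Theorem~\ref{thm:main}(a) applies.

For the converse, let $\tilde X_i$ be the maximum-likelihood guess of $X_i$ from the $i$th output of $W$. Then $\E[\tilde X_i\mid X_i]=dX_i+s$ for a constant $s$ with $|s|\le1-d$. The adversary draws the $w_i$ independently with means $\frac12\bigl(d+(\tilde X_i-s)X_i'\bigr)\in[-1,1]$. This gives $\E[Y_i\mid X,X']=\frac d2(X_i+X_i')$, so Lemma~\ref{lem:sym} applies when $d>2\theta$.
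\end{proof}

\section{Conclusion}\label{sec:conc}

For $1/4<\rho_w<1/2$, a non-adaptive adversary needs to read a $\Theta(1-2\rho_w)$ fraction of the codeword to force the capacity to zero. A fraction just above $(1-2\rho_w)^2$ already does so for the secrecy capacity. Three questions remain.

\medskip
\noindent\textbf{The constant.} Our bounds differ by a factor of $5/2$. We have not optimized the lower bound, and we do not know whether the upper bound is tight.

\medskip
\noindent\textbf{Adaptive reads.} Lemma~\ref{lem:good} needs $S$ to be independent of the matrix that the sender picks. Our lower bound does not cover an adversary who chooses each position after seeing the earlier bits.

\medskip
\noindent\textbf{The rate.} Deconvolution amplifies fluctuations, so our rate is extremely small, and the decoder examines exponentially many matrices. It would be interesting to find the order of the capacity for $\theta^2\ll\rho_r\ll\theta$, and to give efficient codes in this range.

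\begin{thebibliography}{RNB{$^+$}23}

\bibitem[BDJ{$^+$}20]{sym} A.~J. Budkuley, B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate and C.~Wang. Symmetrizability for myopic AVCs. In \emph{Proc.\ IEEE ISIT}, 2020.

\bibitem[BM11]{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans.\ Inform.\ Theory}, 57(2), 2011.

\bibitem[Bol14]{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm.\ Math.\ Phys.}, 325, 2014.

\bibitem[CN88]{CN} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. \emph{IEEE Trans.\ Inform.\ Theory}, 34(2), 1988.

\bibitem[DJL19]{myopic} B.~K. Dey, S.~Jaggi and M.~Langberg. Sufficiently myopic adversaries are blind. \emph{IEEE Trans.\ Inform.\ Theory}, 65(9), 2019. arXiv:1610.01287.

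\bibitem[JB12]{JB} A.~Joseph and A.~R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Trans.\ Inform.\ Theory}, 58(5), 2012.

\bibitem[Lan08]{obliv} M.~Langberg. Oblivious communication channels and their capacity. \emph{IEEE Trans.\ Inform.\ Theory}, 54(1), 2008.

\bibitem[RNB{$^+$}23]{pseudo} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton, D.~J. Love and H.~V. Poor. Derandomizing codes for the binary adversarial wiretap channel of type II. arXiv:2307.04222, 2023.

\bibitem[SC90]{SC} L.~A. Stefanski and R.~J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 21(2), 1990.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wan16]{wang} C.~Wang. On the capacity of the binary adversarial wiretap channel. arXiv:1605.01330, 2016.

\bibitem[WS16]{WSN} P.~Wang and R.~Safavi-Naini. A model for adversarial wiretap channels. \emph{IEEE Trans.\ Inform.\ Theory}, 62(2), 2016.

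\bibitem[YAZ{$^+$}22]{yadav} A.~K. Yadav, M.~Alimohammadi, Y.~Zhang, A.~J. Budkuley and S.~Jaggi. New results on AVCs with omniscient and myopic adversaries. In \emph{Proc.\ IEEE ISIT}, 2022.

\end{thebibliography}

\end{document}
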